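# Serving Multiple Sets of Requests in Optical Networks Without Reassigning Regenerators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mertzios, Sau, Shalom, and Zaks *[IEEE/ACM Trans. Netw., 2012]* studied how to place regenerators in an $n$-node optical network so that each of $p$ given traffic patterns, each a set of lightpaths, can be served. In their model, a lightpath that stays up while the pattern changes may have to move to other regenerators. We ask what it costs to forbid this. Individually identified lightpaths are set up and torn down online, for an unlimited time and with unknown durations. The only promise is that the active ones always lie in a common pattern of the given list. We prove that multiplying the number of regenerators at each node by $\mathcal{O}(\log n\log^2p)$ always suffices: a deterministic controller, using polynomial time per request, then never blocks and never reassigns a lightpath. Some instances with $\log p=\Theta(\log n)$ require a factor $\Omega((\log n/\log\log n)^{3/2})$. Some instances with $p\le\log^2n$ require a factor $\Omega(\log n/\log\log n)$, which matches our bound up to powers of $\log\log n$. The upper bound extends to arbitrary additive resources. It thus applies to circuit routing and load balancing with temporary requests drawn from a known list of patterns; without such a list, these problems have polynomial lower bounds.**

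***Index Terms*—Optical networks, regenerators, over-provisioning, nonblocking networks, online algorithms, load balancing.**

## I. Introduction

### A. Background

An optical signal can travel only a limited number of hops before it must be regenerated. Regenerators are expensive and each serves one lightpath at a time, so their placement is a basic design problem [2]. They are often deployed before the traffic is known [3].

Mertzios, Sau, Shalom, and Zaks [1] modeled this uncertainty by a list of $p$ traffic patterns, and asked for the fewest regenerators with which every pattern can be served. They proved that the problem has no PTAS unless P = NP, and gave a constant-factor approximation when $p$ and the hop limit are fixed. Their motivation includes traffic that alternates between patterns, and they proposed online versions of the problem for further research.

A solution in the sense of [1] does not say how to pass from one pattern to another. Patterns may overlap: if they describe the traffic under different failures, for instance, most lightpaths belong to many of them. A shared lightpath may use different regenerators in different patterns, and moving it interrupts a live connection. Moreover, the operator sees individual requests, and may not know which pattern is under way.

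In the language of switching theory [4], [5], the networks of [1] are *rearrangeable*. An operator would like them to be *wide-sense nonblocking*, meaning that some rule serves each new request without disturbing the existing ones. In this article we bound the cost of this stronger property, for every topology and every list of patterns.

The closest earlier work concerns online load balancing on $n$ resources. If requests never leave, the optimal competitive ratio is $\Theta(\log n)$ [7], [8]. If they leave at unknown times, it is $\Theta(\sqrt n)$ already when each request needs one machine from a given subset [9]–[11], and it is $\Omega(n/\log n)$ for unrelated machines [12]. Logarithmic ratios can be recovered if durations are announced and polynomially bounded [11], or if requests may be rerouted [13]. Oblivious routing [14] needs neither assumption, but it concerns splittable flow and link capacities in undirected networks. Proposition 1 below rules out a fixed assignment of similar quality for regenerators.

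Online algorithms that receive several predictions have been studied for load balancing [15] and for covering problems [16]; the load balancing results concern jobs that never leave. Online regenerator placement without a list of patterns is studied in [6]. For the question considered here, we know of no earlier general bound that is subpolynomial in $n$ and $p$.

### B. Definitions

Let $G=(V,E)$ be a graph with $n$ vertices, and let $d\ge2$. A *lightpath* is a simple path in $G$. A set of its internal vertices *$d$-satisfies* it if the set meets every $d$ consecutive internal vertices. We are given $p\ge2$ sets of lightpaths $L_1,\dots,L_p$, called *patterns*. Lightpaths are individually identified, so two lightpaths on the same route must have different names. Section V-B treats anonymous copies.

A *placement* is a function $x:V\to\mathbb{N}$, and its *cost* is $\sum_vx(v)$. A *plan* for $x$ chooses a $d$-satisfying set for each $i$ and each $\ell\in L_i$, so that within each pattern every vertex $v$ is chosen at most $x(v)$ times. The $(d,p)$-Total Regenerators problem of [1] asks for a cheapest placement that has a plan. We denote its optimum by $\mathrm{OPT}_{\mathrm{TR}}$.

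A *call* is one use of a lightpath. It is *active* from its set-up until its tear-down. A lightpath may be called many times, but has at most one active call at any moment. A sequence of set-ups and tear-downs is *legal* if, at every moment, some pattern contains the lightpaths of all active calls. This pattern may change arbitrarily often.

A *controller* is a deterministic rule that knows the instance and the past events. At each set-up it chooses a $d$-satisfying set, which the call uses until its tear-down. It is *nonblocking* for $x$ if, in every legal sequence, at most $x(v)$ active calls use $v$, for all $v$ and at all times. We study the following problem.

> **$(d,p)$-Nonblocking Regenerators ($(d,p)$-NR)**
>
> **Input:** A graph $G$ and patterns $L_1,\dots,L_p$.
>
> **Output:** A placement $x$ and a controller that is nonblocking for $x$.
>
> **Objective:** Minimize $\sum_{v\in V}x(v)$.

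Its optimum $\mathrm{OPT}_{\mathrm{NR}}$ satisfies
$$\mathrm{OPT}_{\mathrm{TR}}\le \mathrm{OPT}_{\mathrm{NR}}\le p\cdot\mathrm{OPT}_{\mathrm{TR}}.$$
The first inequality holds because setting up a whole pattern is legal. For the second, take an optimal plan and always serve a lightpath as in the first pattern containing it. This controller is *static*: all calls of a lightpath use the same vertices.

### C. Our contribution

Our main result, Theorem 2 in Section IV, is that any placement with a plan becomes nonblocking when it is multiplied by $\mathcal{O}(\log n\log^2p)$. The guarantee holds at each vertex separately. It does not depend on $d$, on the number of lightpaths, or on how long the network operates. For fixed $d$, it yields an $\mathcal{O}(\log n\log^2p)$-approximation for $(d,p)$-NR with $p$ part of the input.

Before that, we prove three lower bounds in Section III, each for every fixed $d\ge2$:

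- Static controllers can lose a factor $(p-1)/2$, with $n=\mathcal{O}(p^2)$.
- All controllers can be forced to lose a factor $\Omega(\log n/\log\log n)$, with $p\le\log^2n$.
- All controllers can be forced to lose a factor $\Omega((\log n/\log\log n)^{3/2})$, with $\log p=\Theta(\log n)$.

Hence the worst ratio $\mathrm{OPT}_{\mathrm{NR}}/\mathrm{OPT}_{\mathrm{TR}}$ over instances with $n,p\le N$ lies between $(\log N)^{3/2-o(1)}$ and $\mathcal{O}(\log^3N)$. We do not determine the exact exponent.

In Section V we extend the upper bound to arbitrary additive resources, and we determine the effect of anonymous parallel lightpaths. Section VI lists open problems.

## II. Preliminaries

**Notation.** Logarithms are in base 2, and $[m]=\{1,\dots,m\}$. For a nonnegative vector $a$, we write $|a|$ for the sum of its entries and $a(S)$ for the sum of the entries indexed by $S$. Inequalities between vectors are coordinatewise, and $\mathbf 1_S$ is the indicator vector of $S$. For a lightpath $\ell$, let
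$$I(\ell)=\{i\in[p]\mid \ell\in L_i\}.$$
We use repeatedly that $2^z\le1+z\le e^z$ for $0\le z\le1$.

**Networks built from graphs.** Given a simple graph $H$, we define a network $G_d(H)$ as follows. Each edge $uv$ of $H$ gives a lightpath that visits a new endpoint, then $u$, then $d-2$ new vertices, then $v$, and finally another new endpoint. The network consists of $V(H)$ and these paths, and has $|V(H)|+d|E(H)|$ vertices. Each lightpath has exactly $d$ internal vertices, so one regenerator at any of them is necessary and sufficient. We identify the lightpath with the edge $uv$.

## III. Lower Bounds for General Graphs

We first observe that the new vertices of $G_d(H)$ are of no help.

*Lemma 1:* Any solution to $(d,p)$-NR on $G_d(H)$ can be turned into one of the same cost in which all regenerators lie in $V(H)$, and each call of an edge $uv$ uses exactly one of $u$ and $v$. A static controller remains static.

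*Proof:* Let $\varphi$ fix $V(H)$ and map the new vertices of each lightpath $uv$ to one fixed end of $uv$. Move the regenerators of every vertex $w$ to $\varphi(w)$. Simulate the original controller, and serve each call at $\varphi(w)$, where $w$ is the first vertex used by the simulated call. Distinct active calls at a vertex of $H$ then correspond to distinct regenerators that were moved to it or kept there. ■

In the rest of this section we consider only solutions of this form.

*Proposition 1:* For all $d,p\ge2$ there is an instance with $n=\mathcal{O}(dp^2)$ in which every solution with a static controller costs at least $\frac{p-1}{2}\mathrm{OPT}_{\mathrm{TR}}$.

*Proof:* Let $H$ be the complete graph on $[p]$, and let $L_i$ consist of the edges at $i$. Serving each edge of $L_i$ at its other end shows that $\mathrm{OPT}_{\mathrm{TR}}\le p$. A static controller assigns each edge to a fixed end. All edges assigned to $i$ lie in $L_i$, so they can be active together. The cost is therefore at least $\binom p2$. ■

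The next result shows that no bound polylogarithmic in $p$ alone is possible.

*Proposition 2:* Fix $d\ge2$. For every integer $q\ge2$ there is an instance with $p=q^2\le\log^2n$ and
$$\frac{\mathrm{OPT}_{\mathrm{NR}}}{\mathrm{OPT}_{\mathrm{TR}}}\ge\frac q2=\Omega\left(\frac{\log n}{\log\log n}\right).$$

*Proof:* The vertices of $H$ are the words over $[q]$ of length at most $q$. Words of length $q$ are called *leaves*. For each leaf $u$ and each $0\le h<q$, an edge $\ell(u,h)$ joins $u$ to its prefix of length $h$. Thus $n\ge q^q$ and $\log n=\Theta(q\log q)$. For $0\le h<q$ and $g\in[q]$, define the pattern
$$L_{h,g}=\{\ell(u,h)\mid u\text{ a leaf}\}\cup\{\ell(u,s)\mid s<h,\ u_h=g\}.$$
Serve the first part at the leaves and the second part at the prefixes. This needs one regenerator per leaf, and at most $q^{q-s-1}$ at each word of length $s<q$. Hence $\mathrm{OPT}_{\mathrm{TR}}\le2q^q$.

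Consider a nonblocking solution $x$, and let $T_h$ be its total number of regenerators at words of length $h$. Choose a leaf $u$ uniformly at random, and perform rounds $h=0,\dots,q-1$. In round $h$, first tear down all calls whose leaf does not begin with $u_1\cdots u_h$. Then set up $\ell(u',h)$, in lexicographic order, for all leaves $u'$ that do begin with this prefix. These set-ups stay within $L_{h,u_h}$ (within $L_{0,1}$ if $h=0$), so the sequence is legal.

The events up to the end of round $h$ depend only on $u_1\cdots u_h$. Given this prefix, $u$ is uniform among $q^{q-h}$ leaves. At most $x(u_1\cdots u_h)$ of the calls of the round are served at the prefix. Averaging over prefixes, $\ell(u,h)$ is served at its prefix with probability at most $T_h/q^q$.

All $q$ calls $\ell(u,h)$ are active at the end. At most $x(u)$ of them are served at $u$, and $x(u)$ has expectation $T_q/q^q$. Therefore $q\le\sum_{h=0}^qT_h/q^q$, and the cost is at least $q^{q+1}$. ■

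With more patterns the ratio becomes superlogarithmic. The proof nests an adversary in the style of [9], [10] inside a shrinking argument in the style of [7]. The number of patterns stays small because a finished stage can be described by a single letter.

*Theorem 1:* Fix $d\ge2$. For every integer $q\ge2$ there is an instance in which $\log n$ and $\log p$ are both $\Theta(q^2\log q)$, and
$$\frac{\mathrm{OPT}_{\mathrm{NR}}}{\mathrm{OPT}_{\mathrm{TR}}}\ge q^3=\Omega\left(\Big(\frac{\log n}{\log\log n}\Big)^{3/2}\right).$$

*Proof:* Let $m=4q^2$. The vertices of $H$ are the words in $[m]^m$, and two words are adjacent if they differ in exactly one position. For a word $a$ of length at most $m$, the *block* $V_a$ is the set of vertices with prefix $a$. If $a$ has length less than $m$ and $b\ne c$ are letters, the *bundle* $P_a(b,c)$ consists of the edges joining $abw$ to $acw$, over all suffixes $w$. It is a perfect matching between $V_{ab}$ and $V_{ac}$.

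For $a=a_1\cdots a_s$, let
$$F_a=\bigcup_{r=1}^{s}\ \bigcup_{c\ne a_r}P_{a_1\cdots a_{r-1}}(a_r,c).$$
For each word $a$ of length less than $m$ and each function $f:[m]\to[m]$, define the pattern
$$L_{a,f}=F_a\cup\bigcup_{b:\,f(b)\ne b}P_a(b,f(b)).$$
We have $m^m\le p\le m^{2m}$ and $m^m\le n\le dm^{m+2}$, as required.

To serve $L_{a,f}$, use the block $V_{a_1\cdots a_{r-1}c}$ for the bundle $P_{a_1\cdots a_{r-1}}(a_r,c)$, and the block $V_{ab}$ for the bundle $P_a(b,f(b))$. If a bundle is listed twice, use either choice. These blocks are pairwise disjoint, so $\mathrm{OPT}_{\mathrm{TR}}\le m^m$.

Now fix a nonblocking solution. The *slack* of a block is the average number of free regenerators at its vertices. Suppose that $a$ has length less than $m$, that all active calls lie in $F_a$, and that $V_a$ has slack $\sigma$. We claim that the sequence can be legally continued until, for some letter $b$, all active calls lie in $F_{ab}$ and $V_{ab}$ has slack at most $\sigma-q/4$.

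The slacks of the blocks $V_{ab}$ have average $\sigma$. If one of them is at most $\sigma-q/4$, there is nothing to do. Otherwise at least $m/2\ge q^2+q$ of them are at most $\sigma+q/4$. Among the corresponding letters, choose $q$ *targets* and $q^2$ other letters, called *centers*.

Process the centers one at a time. For a center $c$, set up the $q$ bundles $P_a(c,b)$ with $b$ a target. There are two cases.

- At least half of these calls are served in $V_{ac}$. Then the slack of $V_{ac}$ has dropped by at least $q/2$, and we stop.
- Otherwise, more than half of some bundle is served in the block of its target. We keep this bundle and tear down the other $q-1$.

These events are legal. Indeed, while $c$ is processed, the active calls lie in $L_{a,f}$, where $f$ maps every target to $c$, maps every earlier center to the target of its kept bundle, and fixes the other letters.

If we never stop, the $q^2$ kept bundles lower the slacks of the $q$ target blocks by more than $q^2/2$ in total. So one of these slacks drops by at least $q/2$. In either case, some block $V_{ab}$ now has slack at most $\sigma+q/4-q/2$. Tear down all bundles of this stage that do not involve the letter $b$. This does not change the slack of $V_{ab}$, and the remaining calls lie in $F_{ab}$. The claim follows.

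Apply the claim $m$ times, starting with the empty word and no active calls. Slack is never negative, so the initial slack was at least $mq/4=q^3$. The cost is thus at least $q^3m^m$. ■

## IV. A Nonblocking Controller for General Graphs

Throughout this section, let
$$K=\lceil\log p\rceil,\qquad W=K+2,\qquad \eta=\frac1{30W},$$
$$\rho=30(K+1)(K+2)\log(2n)=\mathcal{O}(\log n\log^2p).$$

*Theorem 2:* If a placement $x$ has a plan for the patterns $L_1,\dots,L_p$, then there is a controller that is nonblocking for the placement $\lfloor\rho x\rfloor$. Given the plan, its memory and its time per event are polynomial in the size of the instance and of $x$, independently of the number of past events.

We first describe the idea. Following Aspnes *et al.* [8], we give each vertex a price that is exponential in its load, and serve each call as cheaply as possible. Tear-downs defeat this rule, since long calls accumulate in places to which they were pushed by calls that have since left.

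We therefore divide the calls into levels $0,\dots,K$, each with its own prices. A level forgets its departed calls only when one of its *phases* begins, and the top level never forgets. The calls that accumulate at a level raise the *scores* of the patterns containing them. A lightpath whose patterns have high total score is sent to a higher level.

Scores are raised only where they are still small, so their sum remains $\mathcal{O}(\log p)$. As a result, all the lightpaths that a level can receive in one phase fit together, fractionally, in $\mathcal{O}(\log p)$ times the capacity. This keeps the total price of that level bounded during the phase.

The score update resembles the promotion steps of Winnow [17] and of online set cover [18]. The phases are adapted from paging [19].

### A. Prices and phases

For $\ell\in L_i$, define $y_{\ell,i}\in[0,1]^V$ by $y_{\ell,i}(v)=1/x(v)$ if the plan uses $v$ for $\ell$ in pattern $i$, and $y_{\ell,i}(v)=0$ otherwise. Then
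$$\sum_{\ell\in L_i}y_{\ell,i}(v)\le1\qquad\text{for all }i\in[p],\ v\in V.\tag{1}$$
For a nonnegative price vector $\pi$ on $V$, let
$$c_\pi(\ell)=\min_{i\in I(\ell)}\langle\pi,y_{\ell,i}\rangle.$$
This quantity is nondecreasing in $\pi$.

*Lemma 2:* Let $\nu$ be a nonnegative vector on $[p]$, and let $S$ be a set of lightpaths with $\nu(I(\ell))\ge1$ for all $\ell\in S$. Then $\sum_{\ell\in S}c_\pi(\ell)\le|\nu|\cdot|\pi|$. In particular, if a set $S$ is contained in a pattern, then $\sum_{\ell\in S}c_\pi(\ell)\le|\pi|$.

*Proof:* For $\ell\in S$ we have $c_\pi(\ell)\le\sum_{i\in I(\ell)}\nu(i)\langle\pi,y_{\ell,i}\rangle$. Summing and using (1),
$$\sum_{\ell\in S}c_\pi(\ell)\le\sum_{i=1}^p\nu(i)\Big\langle\pi,\sum_{\ell\in L_i}y_{\ell,i}\Big\rangle\le|\nu|\cdot|\pi|.$$
If $S\subseteq L_i$, take $\nu=\mathbf 1_{\{i\}}$. ■

Number the calls $1,2,\dots$ in order of set-up, and let $\ell_t$ be the lightpath of call $t$. By *time* $t$ we mean the set-up of call $t$. Let $i_t$ be the least index of a pattern that contains $\ell_t$ and the lightpaths of all calls then active. It exists because the sequence is legal, and the controller can compute it.

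For each $k\in\{0,\dots,K\}$ we partition time into intervals called *$k$-phases*. The first one starts at time 1. Suppose that a $k$-phase starts at time $t$. Its *reference set* $D$ consists of the $2^{k+2}$ most recently seen distinct values in $i_1,\dots,i_t$, or of all the values if there are fewer. The next $k$-phase starts at the first time $t'>t$ such that
$$|\{i_{t+1},\dots,i_{t'}\}\setminus D|=2^k.$$

Thus fewer than $2^k$ values outside $D$ occur within a $k$-phase. In particular, $i_t$ always lies in the reference set of the current $0$-phase. Also, there is only one $K$-phase, since its reference set is nonempty and $p\le2^K$. Phases for different values of $k$ need not be nested.

### B. The controller

The controller records its decisions in *tickets*. A ticket $\tau$ is issued for one lightpath $\ell$, at one level $k$, during one $k$-phase. It carries a vector $y_\tau=y_{\ell,i}$ for some $i\in I(\ell)$, and a *weight* $\omega_\tau\ge0$. Every call $t$ holds a ticket, uses the vertices in the support of its vector, and inherits its weight, which we denote by $\omega_t$. We write $\omega(C)$ for the total weight of a set $C$ of calls.

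For a set $X$ of tickets and a set $C$ of calls, define the *prices* and the *scores* by
$$\pi^X(v)=\frac1n\prod_{\tau\in X}\big(1+\eta\,y_\tau(v)\big),\qquad 
\mu^C(i)=\frac1p\prod_{t\in C:\ \ell_t\in L_i}(1+\omega_t).$$
Both are nondecreasing under inclusion, and $|\pi^\emptyset|=|\mu^\emptyset|=1$. For $\tau\notin X$ and $t\notin C$ we have
$$|\pi^{X\cup\{\tau\}}|=|\pi^X|+\eta\langle\pi^X,y_\tau\rangle,\tag{2}$$
$$|\mu^{C\cup\{t\}}|=|\mu^C|+\omega_t\,\mu^C(I(\ell_t)).\tag{3}$$
Simultaneously active calls have distinct lightpaths, and hence distinct tickets. For a set $C$ of such calls, $\pi^C$ denotes the prices of the set of their tickets.

For each level $k$, the controller maintains a set $X_k$ of tickets and a vector $\nu_k$ on $[p]$. A tear-down releases the regenerators of the call, and changes neither $X_k$ nor $\nu_k$. A set-up is handled as follows.

> **Algorithm 1** (set-up of call $t$)
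>
> 1. Compute $i_t$. For every $k$ such that a $k$-phase starts at time $t$, say with reference set $D$, do:
>    - Reset $X_k$ to the set of tickets held by the active calls of level $k$.
>    - Set $\nu_k=2^{-k}\mathbf 1_D+\mu^B$, where $B$ is the set of active calls of level $k-1$ (and $B=\emptyset$ if $k=0$).
> 2. Let the *level* of call $t$ be the largest $k$ with $\nu_k(I(\ell_t))\ge1$.
> 3. If no ticket of level $k$ has been issued for $\ell_t$ in the current $k$-phase, do:
>    - Choose $i\in I(\ell_t)$ minimizing $\langle\pi^{X_k},y_{\ell_t,i}\rangle$.
>    - Issue a ticket $\tau$ with $y_\tau=y_{\ell_t,i}$ and $\omega_\tau=\frac1{30}\langle\pi^{X_k},y_\tau\rangle$.
>    - Add $\tau$ to $X_k$.
> 4. Give call $t$ the ticket of level $k$ issued for $\ell_t$ in the current $k$-phase.

In Step 1, call $t$ has no level yet and is not counted. Step 2 is well defined because $\nu_0(I(\ell_t))\ge\nu_0(i_t)\ge1$. Every call is $d$-satisfied, since it uses a set taken from the plan.

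### C. Analysis

A $(k+1)$-phase may meet arbitrarily many $k$-phases. However, only a few of them can have active calls of level $k$ at the same moment.

*Lemma 3:* Let $k<K$ and let $Q$ be a $(k+1)$-phase. At any moment, the active calls of level $k$ that were set up during $Q$ come from at most five $k$-phases.

*Proof:* Let $s$ and $s'$ be the first and the last of these calls, and let $D$ be the reference set of $Q$. Call $s$ has level $k$, so $\nu_{k+1}(I(\ell_s))<1$ during $Q$. Hence $|I(\ell_s)\cap D|<2^{k+1}$.

Call $s$ is active throughout $[s,s']$, so $i_t\in I(\ell_s)$ for all $t\in[s,s']$. Fewer than $2^{k+1}$ values outside $D$ occur during $Q$. Therefore the sequence $i_s,\dots,i_{s'}$ has fewer than $2^{k+2}$ distinct values.

Let $t_1<\dots<t_m$ be the starting times of $k$-phases in $(s,s']$. By the previous paragraph, the reference set chosen at time $t_a$ contains all of $i_s,\dots,i_{t_a}$. Thus for each $a<m$, the interval $(t_a,t_{a+1}]$ contributes $2^k$ values that did not occur in $[s,t_a]$. It follows that $(m-1)2^k<2^{k+2}$, so $m\le4$. Hence $[s,s']$ meets at most five $k$-phases. ■

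*Lemma 4:* At every moment and for every $k$, the set $C$ of active calls of level $k$ satisfies
$$\omega(C)\le W,\qquad|\mu^C|\le1+2W,\qquad|\pi^C|\le2.$$

*Proof:* The inequalities hold initially and are preserved by tear-downs. Assume that they hold, for all levels, at all moments before call $T$ is served. Fix $k$, and let $C$ be the set of active calls of level $k$ just after call $T$ is served. We may assume that $C\neq\emptyset$.

**The weight from one phase.** Let $P$ be any $k$-phase that started at time at most $T$, and let $\nu$ be the value of $\nu_k$ during $P$. By the induction hypothesis, and since $W\ge3$,
$$|\nu|\le4+(1+2W)\le4W.$$
The hypothesis also gives $|\pi^{X_k}|\le2$ just after the reset at the start of $P$.

Let $X$ be the value of $X_k$ at the end of $P$, or its present value if $P$ has not ended, and put $\pi=\pi^X$. The set $X_k$ only grows during $P$. So when a ticket $\tau$ of level $k$ was issued in $P$ for a lightpath $\ell$, we had
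$$30\,\omega_\tau=\langle\pi^{X_k},y_\tau\rangle\le c_\pi(\ell).\tag{4}$$
These tickets were issued for distinct lightpaths, all with $\nu(I(\ell))\ge1$. By (2), (4), and Lemma 2,
$$|\pi|\le2+\eta\cdot4W\cdot|\pi|=2+\tfrac2{15}|\pi|,$$
and so $|\pi|<3$.

The calls of $C$ that were set up in $P$ hold tickets issued in $P$. Their lightpaths are distinct and all lie in $L_{i_T}$. By (4) and the second part of Lemma 2,
$$\omega(\{t\in C\mid t\in P\})\le\frac{|\pi|}{30}\le\frac1{10}.\tag{5}$$
In particular, each call of $C$ has weight at most $1/10$.

**The scores.** For $t\in C$, let $C_{<t}$ be the set of calls of $C$ set up before $t$. We claim that
$$\mu^{C_{<t}}(I(\ell_t))<2.\tag{6}$$
If $k=K$, there is only one $k$-phase, and (5) gives $|\mu^{C_{<t}}|\le e^{1/10}<2$.

If $k<K$, let $Q$ be the $(k+1)$-phase containing $t$, and let $B$ be the set of calls of level $k$ that were active when $Q$ started. Every call of $C_{<t}$ either belongs to $B$ or was set up during $Q$. By Lemma 3 and (5), the calls of the second kind have total weight at most $1/2$. Hence $\mu^{C_{<t}}\le e^{1/2}\mu^B$. During $Q$ we have $\mu^B\le\nu_{k+1}$, and $\nu_{k+1}(I(\ell_t))<1$ because call $t$ has level $k$. This proves (6).

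Let $t$ be the last call of $C$. All lightpaths of $C$ lie in $L_{i_T}$, so (6) gives
$$\frac{2^{\omega(C_{<t})}}p\le\mu^{C_{<t}}(i_T)\le\mu^{C_{<t}}(I(\ell_t))<2.$$
Therefore $\omega(C)\le\log p+1+\frac1{10}\le W$. Adding the calls of $C$ in order of set-up, and applying (3) and (6), we obtain
$$|\mu^C|\le1+2\,\omega(C)\le1+2W.$$

**The prices.** List the tickets held by the calls of $C$ in order of issue. Let $\tau$ be one of them, issued in the $k$-phase $P$, and let $\tau'$ precede it in the list. We claim that $\tau'$ belonged to $X_k$ when $\tau$ was issued. This is clear if $\tau'$ was issued in $P$. Otherwise, the call that now holds $\tau'$ was set up in an earlier $k$-phase. That call was active when $P$ started, so the reset kept $\tau'$ in $X_k$.

Now add the listed tickets one by one to the empty set. By (2), the claim, and monotonicity, adding $\tau$ raises the sum of the prices by at most $30\eta\,\omega_\tau=\omega_\tau/W$. Hence
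$$|\pi^C|\le1+\omega(C)/W\le2,$$
which completes the induction. ■

We are now ready to prove the main result.

*Proof of Theorem 2:* Vertices with $x(v)=0$ are never used. Let $x(v)>0$, let $C$ be the set of active calls of some level, and suppose that $z\cdot x(v)$ of them use $v$. The vectors of their tickets sum to $z$ at $v$. By Lemma 4,
$$2^{\eta z}\le n\,\pi^C(v)\le2n,$$
so $z\le30W\log(2n)$. Summing over the $K+1$ levels, at most $\rho\,x(v)$ active calls use $v$.

As for the running time, each set $X_k$ contains at most two tickets per lightpath: one kept at the last reset and one issued since. To maintain the phases, it suffices to store the patterns in order of their most recent occurrence, together with two subsets of $[p]$ per level. Prices are products of polynomially many rationals determined by the plan, and do not depend on weights. Hence prices, weights, and scores all have polynomial bit length, regardless of the number of past events. ■

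*Corollary 1:* With $d$ and $p$ part of the input, one can compute in polynomial time a solution to $(d,p)$-NR of cost at most $d\rho\cdot\mathrm{OPT}_{\mathrm{TR}}$. For fixed $d$, this is an $\mathcal{O}(\log n\log^2p)$-approximation.

*Proof:* We use standard threshold rounding. Consider the linear program with nonnegative variables $\xi(v)$ and $r_{i,\ell}(v)$ that minimizes $\sum_v\xi(v)$ under two families of constraints. First, for $\ell\in L_i$, the values $r_{i,\ell}(v)$ sum to at least 1 on every $d$ consecutive internal vertices of $\ell$. Second, $\sum_{\ell\in L_i}r_{i,\ell}(v)\le\xi(v)$ for all $i$ and $v$. The optimum is at most $\mathrm{OPT}_{\mathrm{TR}}$.

In pattern $i$, serve $\ell$ at its internal vertices with $r_{i,\ell}(v)\ge1/d$. This is a plan for $\lfloor d\xi\rfloor$, and Theorem 2 applies. ■

*Remark 1:* If there are no tear-downs, a factor $2\log(2n)$ suffices, by the method of [8]. Use a single price vector with $\eta=1/2$, and serve each call as cheaply as possible. Then (2) and Lemma 2 give $|\pi|\le1+|\pi|/2$, so $|\pi|\le2$. Theorem 1 therefore shows that tear-downs increase the worst-case cost by an unbounded factor, even when the patterns are known.

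## V. More General Settings

### A. Routing and other resources

The proof of Theorem 2 does not use the structure of lightpaths. Let $V$ be any set of $n$ resources with capacities $x(v)>0$. Suppose that each request has a finite set of *options*, each a vector $a$ with $0\le a\le x$. A call must be given one option for its whole duration, and the *load* is the sum of the options of the active calls.

Patterns are sets of requests, and legal sequences are defined as before. A pattern is *fractionally feasible* if one can choose a convex combination of the options of each of its requests so that these combinations sum to at most $x$.

*Theorem 3:* Given $p\ge2$ fractionally feasible patterns, there is a deterministic online algorithm that never reassigns a call and keeps the load at most $\rho x$ in every legal sequence. If capacities and options are rational with polynomial bit length, it needs polynomial time per event, plus at most one computation of a cheapest option under nonnegative prices.

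*Proof:* Divide coordinate $v$ of every option by $x(v)$, so that all options lie in $[0,1]^V$. Let $y_{\ell,i}$ be the convex combination used for request $\ell$ in pattern $i$. Then (1) holds.

Redefine $c_\pi(\ell)$ as the least price of an option of $\ell$, and put a cheapest option on the ticket in Step 3 of Algorithm 1. We still have $c_\pi(\ell)\le\langle\pi,y_{\ell,i}\rangle$ for all $i\in I(\ell)$, which is all that the proof of Lemma 2 requires. The proofs of Lemmas 3 and 4 and of the load bound are unchanged. The vectors $y_{\ell,i}$ appear only in the analysis. ■

For example, the options may be the paths between two terminals in a directed network with link and node capacities, restricted to links and nodes that can carry the request. A cheapest option is then a shortest path. The options may also be the pairs of a route and a set of regenerators that a given design uses in the different patterns, so that neither routes nor regenerators are ever changed. Temporary tasks on unrelated machines are another special case.

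### B. Anonymous parallel lightpaths

Suppose now that pattern $i$ allows $m_i(\ell)\le\Delta$ indistinguishable copies of each lightpath $\ell$, and that a plan serves all these copies. A sequence is legal if, at every moment, some pattern allows the numbers of copies that are active. The cost depends on who decides which copy is torn down.

*Proposition 3:* Let $x$ be a placement that has a plan for such patterns.

(a) If the controller chooses which copy is torn down, then it can be made nonblocking for $\lfloor\rho x\rfloor$.

(b) If the sequence specifies the copy, then the controller can be made nonblocking for $\lfloor\Delta\rho x\rfloor$.

(c) In the setting of (b), for all $d,\Delta\ge2$ there is an instance with $p=\Delta^3$ and $n=\mathcal{O}(d\Delta^3)$ in which $\mathrm{OPT}_{\mathrm{NR}}\ge\frac\Delta4\mathrm{OPT}_{\mathrm{TR}}$.

*Proof:* (a) Number the copies of $\ell$, and let $L_i$ contain the first $m_i(\ell)$ of them. Always set up the lowest inactive copy and tear down the highest active one. The resulting sequence is legal in the sense of Section I-B, so Theorem 2 applies.

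(b) Regard $\ell$ as active as long as at least one of its copies is active. Apply Theorem 2 to the patterns $\{\ell\mid m_i(\ell)>0\}$, and serve all active copies of $\ell$ at the vertices chosen for $\ell$.

(c) Let $H$ be the complete bipartite graph with $\Delta$ *hubs* and $\Delta^2$ *centers*. For each hub $h$ and center $c$, one pattern allows $\Delta$ copies of $hc$ and one copy of every other edge at $h$. Placing $\Delta$ regenerators at each hub and one at each center gives $\mathrm{OPT}_{\mathrm{TR}}\le2\Delta^2$.

Lemma 1 holds here with the same proof. If at least half of the centers have $\Delta$ or more regenerators, the cost is at least $\Delta^3/2$. Otherwise, fix a hub $h$ and go through the centers $c$ that have fewer than $\Delta$ regenerators. For each of them, set up $\Delta$ copies of $hc$. At least one copy is served at $h$; keep it and tear down the others. This sequence is legal, and it forces $h$ to have at least $\Delta^2/2$ regenerators. Since $h$ was arbitrary, the cost is again at least $\Delta^3/2$. ■

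## VI. Conclusions and Further Research

We proved that a network designed for $p$ known patterns of individually identified requests can follow any legal sequence, without blocking or reassignment, once its capacities are multiplied by $\mathcal{O}(\log n\log^2p)$. For regenerators, a factor polylogarithmic in $n$ is unavoidable, and static assignments can be polynomially worse.

The main remaining question is the dependence on $p$. On the instances of Theorem 1, the lower bound equals $\log n\sqrt{\log p}$ up to powers of $\log\log n$. In the upper bound, one factor $\log p$ counts the levels and the other bounds the weight that a level can hold. It would be interesting to know whether the levels can share their prices and scores. We have not optimized the constants, and for short lists of patterns the trivial factor $p$ is smaller than $\rho$.

Our lower bounds use highly connected networks, and better ratios may hold for trees or planar graphs. They also compare $\mathrm{OPT}_{\mathrm{NR}}$ with $\mathrm{OPT}_{\mathrm{TR}}$, so they do not exclude a better approximation for $(d,p)$-NR by other means. Finally, we assumed that the list of patterns is correct. It would be useful to have a controller whose guarantee degrades gradually when the active lightpaths are only close to a pattern.

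## References

[1] G. B. Mertzios, I. Sau, M. Shalom, and S. Zaks, "Placing regenerators in optical networks to satisfy multiple sets of requests," *IEEE/ACM Transactions on Networking*, vol. 20, 2012.

[2] M. Flammini, A. Marchetti-Spaccamela, G. Monaco, L. Moscardelli, and S. Zaks, "On the complexity of the regenerator placement problem in optical networks," *IEEE/ACM Transactions on Networking*, vol. 19, 2011.

[3] O. Gerstel and H. Raza, "Predeployment of resources in agile photonic networks," *Journal of Lightwave Technology*, vol. 22, 2004.

[4] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[5] P. Feldman, J. Friedman, and N. Pippenger, "Wide-sense nonblocking networks," *SIAM Journal on Discrete Mathematics*, vol. 1, 1988.

[6] G. B. Mertzios, M. Shalom, P. W. H. Wong, and S. Zaks, "Online regenerator placement," arXiv:1309.0195, 2013.

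[7] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *Journal of Algorithms*, vol. 18, 1995.

[8] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, 1997.

[9] Y. Azar, A. Z. Broder, and A. R. Karlin, "On-line load balancing," *Theoretical Computer Science*, vol. 130, 1994.

[10] Y. Ma and S. Plotkin, "An improved lower bound for load balancing of tasks with unknown duration," *Information Processing Letters*, vol. 62, 1997.

[11] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. R. Pruhs, and O. Waarts, "On-line load balancing of temporary tasks," *Journal of Algorithms*, vol. 22, 1997.

[12] A. Armon, Y. Azar, L. Epstein, and O. Regev, "Temporary tasks assignment resolved," *Algorithmica*, vol. 36, 2003.

[13] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts, "Competitive routing of virtual circuits with unknown duration," *Journal of Computer and System Sciences*, vol. 62, 2001.

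[14] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proceedings of the 40th ACM Symposium on Theory of Computing (STOC)*, 2008.

[15] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii, "Algorithms with prediction portfolios," arXiv:2210.12438, 2022.

[16] K. Anand, R. Ge, A. Kumar, and D. Panigrahi, "Online algorithms with multiple predictions," in *Proceedings of the 39th International Conference on Machine Learning (ICML)*, 2022.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[18] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM Journal on Computing*, vol. 39, 2009.

[19] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.
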